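# A short proof of recovery of sparse linear classifiers from a mixture of responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle holds $\ell$ unknown $k$-sparse vectors in $\mathbb R^n$. It answers a query $v$ with the sign of the inner product of $v$ and one of these vectors, picked at random. Gandikota, Mazumdar and Pal proved that if each vector has a coordinate of its own, then $O(\ell^6k^3\log^2n)$ non-adaptive queries determine all the supports, after which the vectors can be approximated. We derive these results from one expectation and Bernstein's inequality. For support recovery we make independent sparse Gaussian queries, each only once, and threshold one matrix of averages. No set system, exact counting or matrix factorization is needed, and the bound improves to $O(\ell^2k^2\log n)$. The same expectation gives their two-stage and single-stage approximation theorems, the latter with quadratic instead of exponential dependence on $\ell$.

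## 1 Introduction

A linear classifier labels a point by the side of a hyperplane on which it falls. When labels come from several anonymous sources, a natural model is a mixture, in which each label is produced by one of $\ell$ classifiers and we are not told which. Gandikota, Mazumdar and Pal [3] studied how many chosen points must be labelled to learn all the classifiers when they are sparse. This paper gives a simpler proof of their main result.

**1-bit compressed sensing.** The case $\ell=1$ is well understood. Gaussian queries approximate a sparse vector to accuracy $\epsilon$ from $O((k/\epsilon)\log(n/\epsilon))$ signs [8]. Recovering the support with one set of queries that works for all vectors leads to union-free families and about $k^2\log n$ queries [1]. For a fixed vector, $O(k\log n)$ random queries are enough [5, 6]. The guarantees of [3] concern a fixed collection of vectors, so we may take the second point of view.

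**Mixture of sparse linear classifiers.** The support recovery proof of [3] has four parts.

1. Repeating a query and its negative counts the vectors that are not orthogonal to it.
2. A robust union-free family converts such counts into the number of supports containing each coordinate.
3. A cover-free family, weighted in $\ell+1$ ways, does the same for pairs of coordinates.
4. The resulting Gram matrix is shown to have a unique binary factorization.

The sequel [4] explains how to replace the last step by reading each support off a coordinate private to it. It keeps the counts and the set systems, and extends them to larger tuples so that private coordinates are no longer needed. Polyanskii [13] also recovers supports without assumptions, from noisy responses, and treats approximate recovery under a structural condition.

Under the assumption of [3], Li and Mazumdar [9] recently obtained a non-adaptive scheme with $\ell^5k^3\,\mathrm{polylog}(n)$ queries and sublinear decoding time, as well as cheaper adaptive schemes. Their non-adaptive scheme also finds exact frequencies of coordinates and pairs, by means of generalized disjunct matrices.

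**Technical take-away.** There is no need to isolate coordinates or to count. Put Gaussian entries on a random set $R$ of coordinates and zeros elsewhere. A classifier answers $+1$ if $R$ misses its support, and answers with a fair coin otherwise. Its answer is independent of whether $i\in R$ when $i$ lies outside its support. So if we multiply the response by centered indicators of $i\in R$ and $j\in R$ and take the mean, only the classifiers that use both $i$ and $j$ contribute. Their contributions all have the same sign. One threshold therefore tells us which pairs share a support, and that determines the supports.

The tools have precedents. Our averages estimate biased Fourier coefficients [12, Section 8.4]. Jackson, Lee, Servedio and Wan [7] use Fourier coefficients to find variables that share a term of a monotone DNF. Mazumdar and Pal [11] use product statistics for mixtures with Gaussian covariates, and observe that maximal supports can be found by knowing only which small sets lie in some support. From [3] we keep the private coordinates, the continuous weights that prevent cancellation, and the very large entries that force a classifier's answer. What we add is a query distribution whose mean response is a sum of conjunctions, one for each support, so that a single computation replaces steps 1–3.

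**Organization.** Sections 2 and 3 state the problems and results, and Section 4 contains the computation. Support recovery is proved in Section 5, which uses only Section 4. Sections 6 and 7 treat approximate recovery, and Section 8 shows that the magnitude bound used there is necessary.

## 2 Problem Statement

Let $\beta^1,\dots,\beta^\ell\in\mathbb R^n$ be unknown unit vectors whose supports $S_t=\mathsf{supp}(\beta^t)$ have size at most $k$. The parameters $n\ge2$, $k\le n$ and $\ell$ are known. Given $v\in\mathbb R^n$, the oracle draws a fresh uniform $t\in[\ell]$ and returns $\mathsf{sign}\langle v,\beta^t\rangle$, with the convention $\mathsf{sign}(0)=+1$.

**Problem 1 (Support recovery).** Output $S_1,\dots,S_\ell$ in some order.

**Problem 2 ($\epsilon$-recovery).** Given $0<\epsilon\le1/2$, output $k$-sparse unit vectors that, after reordering, satisfy $\|\hat\beta^t-\beta^t\|_2\le\epsilon$ for all $t$.

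Queries are *non-adaptive* if all are chosen before any response is seen. A *two-stage* algorithm makes two such batches. As in [3], the unknown vectors are fixed, and probabilities refer to the random choices of the algorithm and the oracle.

## 3 Our contributions

We work under the separability assumption of [3].

**Assumption 1.** Each $S_t$ contains a coordinate that belongs to no other support.

Let $r_t$ be the smallest such coordinate of $S_t$. The assumption implies that $\ell\le n$ and that no support contains another.

**Theorem 1.** *Under Assumption 1, $\lceil576\,\ell^2k^2\log n\rceil$ non-adaptive queries suffice for support recovery with probability at least $1-2/n^2$.*

Theorem 1 puts no condition on the values of the nonzero entries. For $\epsilon$-recovery, the algorithm is also given some $\mu>0$ such that every nonzero entry has magnitude at least $\mu$. The number of queries does not depend on $\mu$. The theorem statements in [3] do not list this bound, but their proofs need it to choose the large constant $\mathsf{Inf}$. Proposition 4 shows that no algorithm can do without it.

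**Two-stage algorithm.**

**Theorem 2.** *Under Assumption 1 and given $\mu$, a two-stage algorithm achieves $\epsilon$-recovery with probability $1-O(1/n)$ using*
$$O\big(\ell^2k^2\log n+(\ell^2k/\epsilon)\log(\ell k/\epsilon)\log(n/\epsilon)\big)$$
*queries.*

**Completely non-adaptive algorithm.**

**Theorem 3.** *Under Assumption 1 and given $\mu$, $O\big((\ell^2k^2/\epsilon)\log^2(n/\epsilon)\big)$ non-adaptive queries suffice for $\epsilon$-recovery with probability $1-O(1/n)$.*

The corresponding bounds in [3], with the same orders of failure probability, are as follows.

| Result of [3] | Number of queries |
|---|---|
| Theorem 1 | $O(\ell^6k^3\log^2n)$ |
| Theorem 2 | $O\big(\ell^6k^3\log^2n+(\ell^3k/\epsilon)\log(nk/\epsilon)\log(k/\epsilon)\big)$ |
| Theorem 3 | $O\big((\ell^{\ell+3}k^{\ell+2}/\epsilon)\log n\log(n/\epsilon)\log(k/\epsilon)\big)$ |

Our theorems imply all three, because $\log(\ell k/\epsilon)=O(\ell\log(k/\epsilon))$ and $\log(n/\epsilon)=O(\log n\log(k/\epsilon))$. We do not treat the separate result of [3] for $\ell=2$ without Assumption 1.

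## 4 Preliminaries

Logarithms are natural, $e_i$ is the $i$-th standard basis vector, and $\mathbb R^S$ is the space of vectors supported in $S$.

We use Bernstein's inequality [2, Chapter 2] in the following form. If $|X|\le B$ and $\mathbb EX^2\le B$, then for $0<\tau\le1$ the average $\bar X$ of $T$ independent copies of $X$ satisfies
$$\Pr\big(|\bar X-\mathbb EX|\ge\tau\big)\le2\exp\Big(-\frac{T\tau^2}{2B+4B\tau/3}\Big)\le2\exp\Big(-\frac{T\tau^2}{4B}\Big).\tag{1}$$

### 4.1 Estimating the correlations

Let $D\subseteq[n]$ and $d\ge1$ satisfy $|S_t\cap D|\le d$ for all $t$. For Theorem 1 we need only $D=[n]$ and $d=k$. A *$(D,d)$-mask* is a random set $R\subseteq D$ that contains each element of $D$ independently with probability $1/(d+1)$. For $i\in D$ put
$$\xi_i=\begin{cases}-d&\text{if }i\in R,\\ 1&\text{if }i\notin R.\end{cases}$$
These variables are independent, with $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=d$.

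**Lemma 1.** *Let $R$ be a $(D,d)$-mask, and let $y\in\{-1,1\}$ be a random variable such that*
$$\mathbb E[y\mid R]=\frac1\ell\sum_{t=1}^{\ell}c_t\,\mathbf 1[R\cap S_t=\emptyset]\tag{2}$$
*for some fixed signs $c_t$. For $C\subseteq D$, let $Z_C$ be the average of $y\prod_{i\in C}\xi_i$ over $T$ independent copies of $(R,y)$. Then there are weights $w_t>1/3$ such that*
$$\mathbb EZ_C=\frac1\ell\sum_{t:\,C\subseteq S_t}c_tw_t,\qquad\Pr\Big(|Z_C-\mathbb EZ_C|\ge\frac1{6\ell}\Big)\le2\exp\Big(-\frac{T}{144\,\ell^2d^{|C|}}\Big).$$

*Proof.* Let $w_t=\Pr(R\cap S_t=\emptyset)\ge(1+1/d)^{-d}>1/3$, and consider
$$\mathbf 1[R\cap S_t=\emptyset]\prod_{i\in C}\xi_i.$$
If some $i\in C$ lies outside $S_t$, then $\xi_i$ is independent of the other factors, so the mean is $0$. If $C\subseteq S_t$, then the product of the $\xi_i$ is $1$ whenever the indicator is, so the mean is $w_t$. Together with (2), this gives $\mathbb EZ_C$. The tail bound is (1) with $B=d^{|C|}$ and $\tau=1/(6\ell)$. ∎

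## 5 Support Recovery (Proof of Theorem 1)

> **Algorithm 1: Supports**
>
> 1. Repeat independently $T=\lceil576\,\ell^2k^2\log n\rceil$ times: draw an $([n],k)$-mask $R$, query a vector $v$ with independent $\mathcal N(0,1)$ entries on $R$ and zeros elsewhere, and record the response $y$.
> 2. For each $i\in[n]$, let $N(i)=\{j\in[n]:Z_{\{i,j\}}>1/(6\ell)\}$, where $\{i,i\}=\{i\}$.
> 3. Return the distinct inclusion-minimal sets among the nonempty $N(i)$.

*Proof of Theorem 1.* Condition on $R$. If $R$ misses $S_t$, then $\langle v,\beta^t\rangle=0$ and its sign is $+1$. Otherwise $\langle v,\beta^t\rangle$ is a centered Gaussian of positive variance, and its sign has mean $0$. Thus (2) holds with every $c_t=1$.

By Lemma 1, $\mathbb EZ_{\{i,j\}}$ exceeds $1/(3\ell)$ if some support contains both $i$ and $j$, and is $0$ otherwise. Except with probability $n^2\cdot2n^{-4}$, all the $Z_{\{i,j\}}$ differ from their means by less than $1/(6\ell)$. In that case
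$$N(i)=\bigcup_{t:\,i\in S_t}S_t\qquad\text{for every }i.$$
So every nonempty $N(i)$ contains a support, and every support occurs, since $S_t=N(r_t)$. As no support contains another, the minimal nonempty sets are exactly $S_1,\dots,S_\ell$. ∎

Decoding takes $O(n^2T+n^3)$ arithmetic operations.

## 6 Two-stage Approximate Recovery (Proof of Theorem 2)

We need the label that a specified classifier gives to a chosen point $g$. To get it, we add to $g$ very large entries with a random sign on a mask. Every classifier that meets the mask then answers with a fair coin, while the others label $g$. The correlation at $r_t$ picks out the $t$-th label.

**Lemma 2.** *Let $D,d$ be as in Section 4.1, with $r_1,\dots,r_\ell\in D$. Fix a unit vector $g$ and $0<\delta<1$, and put $M=1+1/\mu$. Make $T=\lceil144\,\ell^2d\log(2/\delta)\rceil$ independent queries*
$$v=g+s\sum_{i\in R}M^ie_i,$$
*where $R$ is a $(D,d)$-mask and $s$ is an independent uniform sign. Then for each $t$, with probability at least $1-\delta$,*
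$$\mathsf{sign}(Z_{\{r_t\}})=\mathsf{sign}\langle g,\beta^t\rangle.$$

The remaining step concerns a single classifier. It is a version of the result of [8] that [3] quotes, and we include a proof for completeness.

**Lemma 3.** *Let $U\subseteq[n]$ have size $u\ge1$, and put $m=\lceil100(k/\epsilon)\log(uk/\epsilon)\rceil$. There are unit vectors $g_1,\dots,g_m\in\mathbb R^U$ with the following property. For every $S\subseteq U$ with $1\le|S|\le k$ and every $\sigma\in\{-1,1\}^m$, any two unit vectors in the cone*
$$K(S,\sigma)=\{x\in\mathbb R^S:\ \sigma_a\langle g_a,x\rangle\ge0\text{ for all }a\in[m]\}$$
*are at distance at most $\epsilon$.*

We first deduce the theorem, and prove both lemmas in Section 6.1.

> **Algorithm 2: Vectors$(U,D,d)$**
>
> 1. Take $g_1,\dots,g_m$ from Lemma 3. For each $g_a$, make the queries of Lemma 2 with $\delta=1/(\ell mn)$.
> 2. Compute $r_1,\dots,r_\ell$ from the supports returned by Algorithm 1. Let $\sigma^t_a$ be the sign of $Z_{\{r_t\}}$ in the batch for $g_a$.
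> 3. For each $t$, return a unit vector $\hat\beta^t\in K(S_t,\sigma^t)$.

Step 3 is a linear feasibility problem: find $x$ in the cone with $\sum_a\sigma_a^t\langle g_a,x\rangle=1$, and normalize it.

*Proof of Theorem 2.* Suppose that Algorithm 1 succeeds, that $U$ contains all the supports, and that $D,d$ are as in Lemma 2. By that lemma and a union bound, all $\ell m$ labels $\sigma_a^t$ are correct with probability at least $1-1/n$. Then $\beta^t\in K(S_t,\sigma^t)$, and Lemma 3 gives $\|\hat\beta^t-\beta^t\|_2\le\epsilon$. Since $\ell,k,u\le n$, the number of queries in Algorithm 2 is
$$mT=O\big((\ell^2dk/\epsilon)\log(uk/\epsilon)\log(n/\epsilon)\big).\tag{3}$$

Run Algorithm 1 as the first stage, and stop unless it returns $\ell$ sets of size at most $k$ satisfying Assumption 1. For the second stage take $U=\bigcup_tS_t$, $D=\{r_1,\dots,r_\ell\}$ and $d=1$. This choice is valid because $S_t\cap D=\{r_t\}$. As $u\le\ell k$, the bound follows from (3) and Theorem 1. The failure probability is at most $2/n^2+1/n$. ∎

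### 6.1 Proofs of Lemma 2 and Lemma 3

*Proof of Lemma 2.* If $R$ misses $S_t$, then $\langle v,\beta^t\rangle=\langle g,\beta^t\rangle$. Otherwise let $j=\max(R\cap S_t)$. The term $sM^j\beta^t_j$ of $\langle v,\beta^t\rangle$ has magnitude at least $\mu M^j$. The other terms, including $\langle g,\beta^t\rangle$, have total magnitude at most
$$1+M+\dots+M^{j-1}=\mu(M^j-1).$$
So the answer of $\beta^t$ is $s\cdot\mathsf{sign}(\beta_j^t)$, which has mean $0$ given $R$.

Hence (2) holds with $c_t=\mathsf{sign}\langle g,\beta^t\rangle$. Only $S_t$ contains $r_t$, so Lemma 1 gives $\mathbb EZ_{\{r_t\}}=c_tw_t/\ell$. A wrong sign requires a deviation of more than $1/(3\ell)$, which has probability at most $\delta$. ∎

*Proof of Lemma 3.* We use a counting argument in the style of sample compression [10]. Draw the $g_a$ as independent standard Gaussian vectors in $\mathbb R^U$; normalizing them afterwards changes no cone. Almost surely, for each $S$, any $|S|$ of them have linearly independent restrictions to $S$. Each $I\subseteq[m]$ of size $|S|-1$ then determines two unit vectors of $\mathbb R^S$ orthogonal to all $g_a$ with $a\in I$. Call these vectors *corners* of $S$.

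Call a pair $x,x'$ of corners of the same $S$ *bad* if their angle exceeds $\epsilon$ and no $g_a$ separates them, in the sense that $\langle g_a,x\rangle\langle g_a,x'\rangle<0$. There are at most $u^k(2m^{k-1})^2\le(um^2)^k$ pairs. For each pair, condition on the fewer than $2k$ vectors that define it. Each remaining $g_a$ independently separates the pair with probability equal to their angle divided by $\pi$.

Put $L=\log(uk/\epsilon)\ge\log2$. Then $\log(um^2)\le5L+2\log200$ and $\epsilon(m-2k)\ge k(100L-1)$. So a bad pair exists with probability at most
$$(um^2)^ke^{-\epsilon(m-2k)/\pi}\le e^{-kL}\le\epsilon/u<1.\tag{4}$$

Fix a choice with no bad pair. The polyhedral cone $K(S,\sigma)$ contains no line, so it is generated by its extreme rays. Each of these makes $|S|-1$ constraints tight and is therefore spanned by a corner. No $g_a$ separates two points of the cone, so these corners $x_i$ satisfy $\langle x_i,x_j\rangle\ge\cos\epsilon>0$.

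Write two unit vectors of the cone as $x=\sum_i\lambda_ix_i$ and $x'=\sum_j\lambda'_jx_j$, with nonnegative coefficients. By the triangle inequality, $\sum_i\lambda_i\ge1$ and $\sum_j\lambda'_j\ge1$. Hence $\langle x,x'\rangle\ge\cos\epsilon$, which gives $\|x-x'\|_2\le\epsilon$. ∎

Up to renaming coordinates, the vectors $g_a$ depend only on $u$, $k$ and $\epsilon$, so they can be fixed in advance.

## 7 Single-stage Approximate Recovery (Proof of Theorem 3)

*Proof of Theorem 3.* Run Algorithm 2 with $U=D=[n]$ and $d=k$. Its queries no longer depend on the supports, which enter only in decoding. They can therefore be made together with those of Algorithm 1. The first paragraph of the proof of Theorem 2 applies unchanged, and the failure probability is again at most $2/n^2+1/n$. The bound (3) becomes $O\big((\ell^2k^2/\epsilon)\log^2(n/\epsilon)\big)$, which also covers the cost of Algorithm 1. ∎

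Here $u=n$, so by (4) the $g_a$ may simply be drawn at random, at an additional failure probability of at most $1/n$.

## 8 Necessity of the magnitude bound

This section is not used in the proofs above. It shows that knowledge of $\mu$ cannot be dropped from Theorems 2 and 3, here or in [3].

**Proposition 4.** *Let $\ell=2$, $k=3$ and $n\ge4$. No algorithm whose number of queries is bounded in terms of $n$ and $\epsilon$ achieves $\epsilon$-recovery with probability at least $2/3$ on every instance satisfying Assumption 1, even if it is adaptive.*

*Proof.* Let $x$ be uniform on the unit circle of $\mathbb R^{\{1,2\}}$. For $0<\eta\le1/4$, let $\beta^1$ and $\beta^2$ be the normalizations of $x+\eta e_3$ and $-x+\eta e_4$.

Consider a dummy oracle that answers $v$ with a fair coin if $(v_1,v_2)\ne0$, and otherwise with one of $\mathsf{sign}(v_3)$ and $\mathsf{sign}(v_4)$, chosen uniformly. The true oracle has the same answer distribution unless $(v_1,v_2)\ne0$ and $|\langle v,x\rangle|\le\eta\|v\|_2$. A run against the dummy oracle depends on neither $x$ nor $\eta$, so the probability that it contains such a query tends to $0$ as $\eta\to0$. The true and dummy runs can therefore be coupled to agree with probability $1-o(1)$.

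Success requires one of the two outputs to be within distance $\epsilon+\eta\le3/4$ of $x$, and hence within angle $\pi/4$ of it. For an output independent of $x$, this has probability at most $1/4$. Averaged over $x$, the success probability is thus at most $1/2+o(1)$. ∎

## 9 Conclusion and Open Questions

The three recovery theorems of [3] for separable supports all follow from identity (2). Correlations of the response with pairs of mask coordinates give the supports, and correlations with single private coordinates give the labels.

Our support decoder examines all pairs of coordinates. It would be interesting to combine the $O(\ell^2k^2\log n)$ query bound with the sublinear decoding time of [9]. Lemma 1 uses no separability and holds for sets $C$ of any size, so one may also ask how far it can simplify the assumption-free results of [4, 13].
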